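# Mean Convergence and Mean-Square Rate of Distributed Stochastic Approximation With Expanding Truncations: Sharp Conditions on the Truncation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and Chen proved that their distributed stochastic approximation algorithm with expanding truncations (DSAAWET) converges pathwise, for any truncation bounds $M_n\uparrow\infty$ and with no growth condition on the local functions. We determine when the same algorithm converges in the mean, and how fast. Their assumptions on the functions and the network are kept. The step sizes are of order $k^{-a}$, and the noise has locally bounded conditional $p$th moments and a vanishing conditional mean, where $1/p<a\le1$. For any $q>0$, including $q>p$, convergence in $L^q$ holds for all such problems if and only if $M_n^{q/n}=O(n^{ap})$. Suppose further that the noise is a martingale difference with $p>2$, that the root is unique and stable, and that local regularity conditions hold. Then the normalized error covariance converges to its centralized value for all problems of polynomial type if and only if $\log M_n=o(n\log n)$. Faster growing problems are covered by slower bounds, but no single sequence of bounds gives a rate for all problems.

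**Index Terms**

Distributed stochastic approximation, expanding truncations, moment convergence, mean-square rate, heavy-tailed noise.

## I. INTRODUCTION

### A. Background and Motivations

In distributed root-seeking, the agents of a network look for a root of the average of their local functions. Each agent sees only noisy values of its own function and the messages of its neighbors. Bianchi, Fort and Hachem [2] proved almost sure convergence and asymptotic normality of a distributed Robbins–Monro scheme, whose stability rests on growth conditions. Lei and Chen [1] removed those conditions by carrying the expanding truncations of [3], [4] over to networks. Their main theorem states that the estimates of DSAAWET reach consensus and approach the root set on every sample path with suitable noise. The rate of convergence is left open there.

A pathwise theorem does not control the mean-square error. After $n$ truncations an estimate may be as large as $M_n$, so rare paths can dominate every moment. The pathwise rates and central limit theorems known for the centralized algorithm [4], [5] do not see these paths either.

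The moment results known to us use global structure. Convergence of the normalized covariance is proved in [6] for centralized algorithms with globally Lipschitz dynamics. Network-independent mean-square rates are obtained in [7] for smooth strongly convex costs. The recent work [8] treats strongly convex local costs and handles destabilizing growth by taming the update. Almost sure convergence under $p$th-moment noise is studied in [9].

The closest earlier result is due to Andrieu, Moulines and Priouret [10]. For a centralized algorithm with Markovian noise, they show that the tail of the number of truncations decays faster than every exponential. For one agent, an estimate of that kind already bounds the moments when $M_n$ grows geometrically. We borrow their idea of conditioning at successive restarts.

This paper strengthens the conclusion of [1] without changing the algorithm. For step sizes of order $k^{-a}$ and martingale-type noise with locally bounded $p$th moments, $ap>1$, we prove the following.

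1) The probability of $n$ truncations is $(o(1)n^{-ap})^n$, and the factor $o(1)$ may vanish arbitrarily slowly.
2) Convergence in $L^q$ holds for all problems exactly when $M_n^{q/n}=O(n^{ap})$.
3) For martingale difference noise with $p>2$ and a unique, regular, stable root, we find the exact asymptotic mean-square error, provided $M_n$ grows slowly enough relative to the problem. The condition on $M_n$ is necessary and sufficient for the class of problems of polynomial type.

Section II recalls the algorithm, and Section III states the results. They are proved in Section IV and the Appendices. Section V contains an example, and Section VI some concluding remarks.

### B. Graph Theory Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$. Communication at time $k$ is described by a nonnegative matrix $W(k)=[\omega_{ij}(k)]$. Its edge set is $\mathcal E(k)=\{(j,i):\omega_{ij}(k)>0\}$, and $N_i(k)=\{j:\omega_{ij}(k)>0\}$. The edges that occur infinitely often form $\mathcal E_\infty$. We write $\mathbf 1$ for the vector of ones and $I_A$ for an indicator. The letters $c,C$ denote positive constants that may change from line to line.

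## II. DSAAWET

### A. Problem formulation

Agent $i$ has a function $f_i:\mathbb R^l\to\mathbb R^l$. The network seeks the root set $J$ of $f=\frac1N\sum_if_i$. At its estimate $x_{i,k}$, agent $i$ observes
$$O_{i,k+1}=f_i(x_{i,k})+\varepsilon_{i,k+1}.$$
For a filtration $\{\mathcal F_k\}$, the initial values are $\mathcal F_0$-measurable and $\varepsilon_{i,k+1}$ is $\mathcal F_{k+1}$-measurable.

### B. Definition of DSAAWET

Fix step sizes $\gamma_k>0$, positive nondecreasing bounds $M_n\to\infty$, and a point $x^*$ with $\|x^*\|\le M_0$. Put $\sigma_{i,0}=0$ and $\hat\sigma_{i,k}=\max_{j\in N_i(k)}\sigma_{j,k}$. The algorithm of [1] first forms a candidate. If $\sigma_{i,k}<\hat\sigma_{i,k}$, then $x'_{i,k+1}=x^*$. Otherwise
$$x'_{i,k+1}=\sum_{j\in N_i(k)}\omega_{ij}(k)\big(x_{j,k}I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+x^*I_{[\sigma_{j,k}<\hat\sigma_{i,k}]}\big)+\gamma_kO_{i,k+1}.\tag{1}$$
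It then sets
$$(x_{i,k+1},\sigma_{i,k+1})=\begin{cases}(x'_{i,k+1},\hat\sigma_{i,k}),&\|x'_{i,k+1}\|\le M_{\hat\sigma_{i,k}},\\ (x^*,\hat\sigma_{i,k}+1),&\text{otherwise.}\end{cases}\tag{2}$$

Let $\sigma_k=\max_i\sigma_{i,k}$, $\sigma_\infty=\lim_k\sigma_k$ and $\tau_m=\inf\{k:\sigma_k=m\}$. Let $x_k=\frac1N\sum_ix_{i,k}$, and let $X_{\perp,k}$ stack the vectors $x_{i,k}-x_k$. By (2),
$$\|x_{i,k}\|\le M_{\sigma_k}\qquad\forall k\ge1.\tag{3}$$

## III. CONVERGENCE RESULTS

### A. Assumptions

Fix $p>1$ and $a\in(1/p,1]$.

**A1** $c_1(k+1)^{-a}\le\gamma_k\le c_2(k+1)^{-a}$ for some $c_1,c_2>0$.

**A2** There is a $C^1$ function $v$, with gradient $v_x$, such that $f^Tv_x<0$ outside $J$ and $v(J)$ is nowhere dense. Moreover $v(x^*)<\inf_{\|x\|=c_0}v(x)$ for some $c_0>\|x^*\|$.

**A3** Every $f_i$ is continuous.

**A4** The matrices $W(k)$ are doubly stochastic with positive diagonals, and their positive entries are at least some $\eta>0$. The digraph $(\mathcal V,\mathcal E_\infty)$ is strongly connected. For some integer $B$, each of its edges occurs in every $B$ consecutive steps.

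**A5** For each $R>0$ there are deterministic numbers $\mu(R)\ge1$ and $\beta_k(R)\to0$ such that, on $\{\|x_{i,k}\|\le R\}$,
$$E[\|\varepsilon_{i,k+1}\|^p\mid\mathcal F_k]\le\mu(R),\qquad\|E[\varepsilon_{i,k+1}\mid\mathcal F_k]\|\le\beta_k(R).$$

The next assumption is used only for the rate. Write $\bar\varepsilon_k=\frac1N\sum_i\varepsilon_{i,k}$.

**A6** i) $\gamma_k=g(k+1)^{-a}$ for some $g>0$. Put $\kappa=0$ if $a<1$, and $\kappa=1/g$ if $a=1$.

ii) $J=\{x^0\}$, and $\|x^0\|\ne M_n$ for all $n$. The functions $f_i$ and $v_x$ are locally Lipschitz. The function $f$ is differentiable at $x^0$ with Jacobian $H$, and $H_\kappa=H+\frac\kappa2I$ is Hurwitz.

iii) $p>2$, $\beta_k\equiv0$, and $E[\bar\varepsilon_{k+1}\bar\varepsilon_{k+1}^T\mid\mathcal F_k]$ converges in probability to a constant matrix $S\ge0$.

Under A6 we measure the size of the problem at radius $R$ as follows. Choose a nondecreasing $G(R)\ge\max\{R,\mu(R)\}$ that bounds the norms and Lipschitz constants of the $f_i$ and $v_x$ on $\{\|x\|\le R+1\}$. Choose a nonincreasing $\alpha(R)\in(0,1]$ such that $f^Tv_x\le-\alpha(R)$ at the points of that ball with $\|x-x^0\|\ge1$. Both exist by compactness. Set
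$$\Theta(R)=\frac{1+\max_{\|x\|\le R+1}|v(x)|}{\alpha(R)},\qquad\Lambda(R)=\begin{cases}G(R)\Theta(R),&a<1,\\ G(R)e^{\Theta(R)},&a=1.\end{cases}$$
The problem is of *polynomial type* if these choices can be made with $\Lambda(R)\le(2+R)^C$.

**Remark 3.1:** A2–A4 are the conditions of [1], with the Lyapunov inequality in pointwise form. A1 and A5 are more special than the step-size and pathwise noise conditions used there, although $\mu(R)$ may grow arbitrarily fast.

Some restriction on the law of the noise is unavoidable. Take $f_i(x)=-x$ and a random integer $\nu$. Let the noise force a truncation in each of the first $\nu$ steps, then move the estimates to $M_\nu$, and then vanish. The pathwise condition of [1] holds, but $\sup_kE|x_k|^q=\infty$ for a suitable law of $\nu$.

Set $\Phi(k,s)=W(k)\cdots W(s)$ and $\Phi(s-1,s)=I$. By [11, Proposition 1], A4 yields $\rho\in(0,1)$ such that
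$$\|\Phi(k,s)-\tfrac1N\mathbf 1\mathbf 1^T\|\le C\rho^{k-s+1}\qquad\forall k\ge s-1.\tag{4}$$

### B. Convergence Theorems

In the converse statements, $p$, $\{\gamma_k\}$ and $\{M_n\}$ are given, and a *problem* is a choice of the remaining data. The problems we construct are scalar and linear, and they work on every network satisfying A4.

**Theorem 3.2:** i) Under A1–A5,
$$\lim_{n\to\infty}n^{ap}\,P(\sigma_\infty\ge n)^{1/n}=0.\tag{5}$$

ii) Assume A1. For every positive sequence $\epsilon_n\to0$, some problem satisfying A2–A5 has $P(\sigma_\infty\ge n)\ge(\epsilon_nn^{-ap})^n$ for all large $n$.

**Theorem 3.3:** Let $q>0$.

i) Under A1–A5, $X_{\perp,k}\to0$ and $d(x_k,J)\to0$ a.s. If also
$$M_n^{q/n}=O(n^{ap}),\tag{6}$$
then
$$\lim_{n\to\infty}E\sup_{k\ge n}\big(\|X_{\perp,k}\|+d(x_k,J)\big)^q=0.\tag{7}$$

ii) Assume A1. If (6) fails, some problem satisfying A2–A5 has $\limsup_kE\,d(x_k,J)^q=\infty$.

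**Theorem 3.4:** Let $p>2$, and let the step sizes be as in A6 i).

i) Assume A2–A6 and
$$\log\Lambda(M_n)=o(n\log n).\tag{8}$$
Let $\Sigma$ solve $H_\kappa\Sigma+\Sigma H_\kappa^T+S=0$. Then for every agent $i$,
$$\lim_{k\to\infty}\gamma_k^{-1}E\big[(x_{i,k}-x^0)(x_{i,k}-x^0)^T\big]=\Sigma.\tag{9}$$
In particular, (9) holds for all problems of polynomial type satisfying A2–A6 if
$$\log M_n=o(n\log n).\tag{10}$$

ii) If (10) fails, then for every $\epsilon>0$ some problem of polynomial type satisfying A2–A6 has $\limsup_kk^\epsilon P(\|x_k-x^0\|\ge1)=\infty$.

iii) For every $\{M_n\}$ and every positive sequence $\epsilon_k\to0$, some problem satisfying A2–A6 has $\limsup_k\epsilon_k^{-1}P(\|x_k-x^0\|\ge1)=\infty$.

**Remark 3.5:** The almost sure assertion in Theorem 3.3 is the conclusion of [1]. We include a short proof to keep the paper self-contained.

For $a=1$ and $p=q=2$, condition (6) reads $M_n\le C^nn!$ for $n\ge1$. Geometric bounds satisfy (6) for every $q$. With them all moments of the error tend to zero, even if the noise has infinite variance.

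**Remark 3.6:** The matrix $\Sigma$ is the asymptotic covariance of the centralized algorithm [4]. Since $\Lambda$ is finite, (8) holds whenever $M_n$ increases slowly enough. Thus it excludes no growth rate of the $f_i$.

Suppose $G$ grows polynomially and $f^T(x)(x-x^0)\le-c\|x-x^0\|^2$. Then $v=\log(1+\|x-x^0\|^2)$ gives $\Theta(R)=O(\log(2+R))$, so the problem is of polynomial type for every $a$. For $a<1$, it suffices that $G$, $|v|$ and $1/\alpha$ grow polynomially.

## IV. PROOFS OF THE THEOREMS

The direct parts are proved in three steps.

1) After a restart, the next truncation requires a noise disturbance, which has probability $O(\gamma_k^p)$ at time $k$.
2) Counting the possible sequences of disturbances gives (5), and hence (7).
3) By (5), the estimates can be confined to a slowly growing ball, which leads to a linear recursion for the covariance.

The converse parts are proved in Appendix D.

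### A. Auxiliary Sequences

Call agent $i$ *leading* at time $k$ if $\sigma_{i,k}=\sigma_k$. As in [1], put $\tilde x_{i,k}=x_{i,k}$ for leading agents and $\tilde x_{i,k}=x^*$ for the others. Call step $k$ *ordinary* if all agents are leading at time $k$ and $\sigma_{k+1}=\sigma_k$. Let $L_0=(N-1)B$.

**Lemma 4.1:** Assume A4.

i) $\sigma_{k+1}-\sigma_k\in\{0,1\}$, and an increase requires $\|x'_{i,k+1}\|>M_{\sigma_k}$ for a leading agent $i$. For every leading agent,
$$x'_{i,k+1}=\sum_j\omega_{ij}(k)\tilde x_{j,k}+\gamma_kO_{i,k+1}.\tag{11}$$

ii) Each $\tilde x_{i,k+1}$ is either $x^*$ or one of the candidates (11). Also $\tilde x_{i,\tau_m}=x^*$ for all $i$ and $m\ge1$.

iii) If $\sigma_{k+L_0}=\sigma_k$, all agents are leading at time $k+L_0$. At most $(L_0+1)\sigma_\infty$ steps are not ordinary.

*Proof:* Since $\|x^*\|\le M_0$, an agent that adopts a neighbor's larger counter does not increase it further in that step. So only a leading agent can exceed $\sigma_k$. For such an agent, (1) is (11). This proves i). Every agent whose counter increases is placed at $x^*$, which gives ii).

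While $\sigma_k$ is constant, the set of leading agents cannot shrink. By A4 it gains a member every $B$ steps until it equals $\mathcal V$. Thus each nonordinary step lies in $[\tau_m-1,\tau_m+L_0)$ for some $m\ge1$. ∎

For $R>0$, $\delta\in(0,1]$ and an integer $s\ge1$, define
$$\xi_{i,k+1}=\gamma_k\varepsilon_{i,k+1}I_{[\|x_{i,k}\|\le R]},\qquad u_s=0,\quad u_{k+1}=(1-\gamma_k)u_k+\frac1N\sum_i\xi_{i,k+1},$$
and $y_k=x_k-u_k$. Subtracting such a filtered noise is a standard device; see, e.g., [12]. The first *disturbance* from time $s$ on occurs at
$$T(s,R,\delta)=\inf\big\{k\ge s:\ \max_i\|\xi_{i,k+1}\|>\delta\ \text{ or }\ \|u_{k+1}\|>K_0\delta\big\},$$
where $K_0$ is given by the next lemma.

**Lemma 4.2:** Assume A1 and A5. There are constants $K_0,\chi,s_0>0$, independent of $R$ and $\delta$, with the following property. If $s\ge s_0$, $\mu(R)\delta^{-p}\le s^\chi$ and $\sup_{k\ge s}\beta_k(R)\le\delta$, then
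$$P(T(s,R,\delta)=k\mid\mathcal F_s)\le(N+1)\mu(R)\delta^{-p}\gamma_k^p\qquad\forall k\ge s.$$

*Proof:* See Appendix A.

**Lemma 4.3:** Assume A1 and A4. Let $s\le k_1\le k\le T(s,R,\delta)$. Suppose the steps $j\in[k_1,k)$ are ordinary, with $\|x_{i,j}\|\le R$ and $\|f_i(x_{i,j})\|\le F$ for all $i$. Then
$$\max_i\|x_{i,k}-y_k\|\le C\big(\rho^{k-k_1}\|X_{\perp,k_1}\|+\delta+Fs^{-a}\big),\tag{12}$$
with $C$ independent of $s,k_1,k,R,\delta,F$. For $j\in[k_1,k)$,
$$y_{j+1}=y_j+\gamma_j(f(y_j)+e_j),\qquad e_j=u_j+\frac1N\sum_i\big(f_i(x_{i,j})-f_i(y_j)\big).\tag{13}$$
If step $k-1$ is only known to start with all agents leading, the same holds with the candidates in place of the estimates at time $k$.

*Proof:* Iterating (11) and using (4) gives
$$\|X_{\perp,k}\|\le C\rho^{k-k_1}\|X_{\perp,k_1}\|+C\sum_{j=k_1}^{k-1}\rho^{k-j}\gamma_j\max_i\|O_{i,j+1}\|.\tag{14}$$
Here $\gamma_j\|O_{i,j+1}\|\le c_2Fs^{-a}+\delta$, and $\|u_k\|\le K_0\delta$. This proves (12). To obtain (13), average (11) over $i$ and subtract the recursion for $u_j$. ∎

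**Lemma 4.4:** Assume A3. Let $K$ be compact and $w\in C^1$, with $f^Tw_x<0$ on $K\cap\{w=h\}$. If $\gamma>0$ and $\|e\|$ are small enough, then
$$y\in K,\ w(y)\le h\quad\Longrightarrow\quad w\big(y+\gamma(f(y)+e)\big)\le h.$$

*Proof:* Uniformly in $y\in K$, as $(\gamma,e)\to0$,
$$w\big(y+\gamma(f(y)+e)\big)-w(y)=\gamma\big(f^T(y)w_x(y)+o(1)\big).\tag{15}$$
By compactness, $f^Tw_x\le-b$ on $K\cap\{h-b\le w\le h\}$ for some $b>0$. From these points $w$ decreases. From points with $w<h-b$, it increases by less than $b$. ∎

### B. Tail of the Truncation Number

Assume A1–A5, and fix $m_0\ge1$ with $M_{m_0}\ge c_0$.

**Lemma 4.5:** There are $\delta_0\in(0,1]$ and $s_1$ with the following property. Let $m\ge m_0$, $R\ge c_0$, $\delta\le\delta_0$ and $s_1\le s\le\tau_m$. Then $\sigma_k=m$ and $\max_i\|\tilde x_{i,k}\|\le c_0$ for every integer $k\in[\tau_m,T(s,R,\delta)]$.

*Proof:* See Appendix B.

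On $\{\tau_m<\infty\}$, put $T_m=T(\tau_m,c_0,\delta_0)$. Since $\tau_m\ge m$, Lemmas 4.2 and 4.5 apply for all large $m$. They show that $T_m<\tau_{m+1}$ whenever $\tau_{m+1}<\infty$, and that
$$P(T_m=k\mid\mathcal F_{\tau_m})\le A\gamma_k^p\tag{16}$$
for a constant $A$. The next lemma improves the constant when the truncation follows the disturbance quickly.

**Lemma 4.6:** For every $\epsilon>0$ and integer $L\ge1$ there is $m_1$ such that
$$P(T_m=k,\ \tau_{m+1}\le k+L\mid\mathcal F_{\tau_m})\le\epsilon\gamma_k^p\qquad\forall m\ge m_1,\ \forall k.$$

*Proof:* Choose $R_1$ with $N\mu(c_0)R_1^{-p}\le\epsilon/2$, and put $R_2=3c_0+R_1+2L$. Take $m$ so large that $M_m\ge R_2$, and that $\gamma_j\|f_i(x)\|\le1$ for $j\ge m$ and $\|x\|\le R_2$.

On $\{T_m=k\}$, Lemma 4.5 gives $\|\tilde x_{i,k}\|\le c_0$. Suppose that, for all $i$,

(a) $\gamma_k\|\varepsilon_{i,k+1}\|I_{[\|x_{i,k}\|\le c_0]}\le R_1$;

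(b) $\gamma_j\|\varepsilon_{i,j+1}\|I_{[\|x_{i,j}\|\le R_2]}\le1$ for $k<j<k+L$.

By (11) and induction, the leading candidates at step $j\in[k,k+L)$ lie within $2c_0+R_1+2(j-k+1)$ of $x^*$. Their norms are at most $R_2$, so $\tau_{m+1}>k+L$.

By Markov's inequality, (a) fails with conditional probability at most $\epsilon\gamma_k^p/2$. Given $\mathcal F_{k+1}$, (b) fails with probability at most $NL\mu(R_2)\sup_{j\ge m}\gamma_j^p$, which is below $\epsilon/(2A)$ for large $m$. Since $\{T_m=k\}\in\mathcal F_{k+1}$, the lemma follows from (16). ∎

*Proof of Theorem 3.2 i):* Put $b=ap>1$. Given $\epsilon>0$, choose $L$ with $AL^{1-b}\le\epsilon$. Take $m_1\ge L$ large enough for (16) and Lemma 4.6, and let $j=n-m_1\ge1$.

If $\tau_n<\infty$, then $L\le T_{m_1}<\dots<T_{n-1}<\infty$. Call $T_m$ *fast* if $\tau_{m+1}\le T_m+L$, and *slow* otherwise. Two slow times differ by more than $L$, so each block $[iL,(i+1)L)$, $i\ge1$, contains at most one.

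Condition successively at $\tau_{n-1},\dots,\tau_{m_1}$. A prescribed configuration of $j$ fast and slow times has probability at most
$$\prod_{k\text{ fast}}\epsilon\gamma_k^p\prod_{k\text{ slow}}A\gamma_k^p.$$
Summing over configurations gives, for every $z>0$,
$$z^jP(\tau_n<\infty)\le\prod_{k\ge1}(1+z\epsilon\gamma_k^p)\prod_{i\ge1}\Big(1+zA\sum_{k=iL}^{(i+1)L-1}\gamma_k^p\Big)\le\prod_{i\ge1}(1+c_2^pz\epsilon i^{-b})^2.$$
For $w>0$,
$$\sum_{i\ge1}\log(1+wi^{-b})\le\int_0^\infty\log(1+wt^{-b})\,dt=Cw^{1/b}.$$
Taking $z=j^b/\epsilon$, we obtain $P(\tau_n<\infty)\le(C\epsilon j^{-b})^j$, with $C$ independent of $\epsilon$. Hence $\limsup_nn^bP(\sigma_\infty\ge n)^{1/n}\le C\epsilon$. Now let $\epsilon\to0$. ∎

### C. Proof of Theorem 3.3 i)

A minimizer of $v$ over $\{\|x\|\le c_0\}$ is interior, so by A2 it lies in $J$. Thus $J\ne\emptyset$.

By (5), $\sigma_\infty<\infty$ a.s. Since $\sum_k\gamma_k^p<\infty$, Lemma 4.2 shows that a.s., for all positive integers $R,j$, we have $T(s,R,1/j)=\infty$ for some $s\ge s_0$. Fix such a path and an integer $R\ge M_{\sigma_\infty}$.

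All late steps are ordinary and $\gamma_k\varepsilon_{i,k+1}\to0$. Hence $X_{\perp,k}\to0$ by (14). Two sequences $u_k$ started at different times differ by a constant vector times $\prod(1-\gamma_k)$, which tends to zero. So the sequence started at $s_0$ tends to zero, and (13) holds for large $j$ with $y_j$ bounded and $e_j\to0$.

If $\liminf v(y_k)<\limsup v(y_k)$, a level $h\notin v(J)$ between them contradicts Lemma 4.4. Thus $v(y_k)$ converges.

Suppose $\{y_k\}$ has a limit point $\bar y\notin J$. Then $f^Tv_x\le-c$ on a ball of some radius $2r$ about $\bar y$. The steps of $y_k$ have length $O(\gamma_k)$. So each late visit to the concentric ball of radius $r$ is followed by a stay in the larger ball with $\sum\gamma_k$ bounded below. By (15), $v(y_k)$ drops by a fixed amount during each such stay, which is impossible. Hence $d(x_k,J)\to0$.

Under (6), estimate (5) and the root test give
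$$EM_{\sigma_\infty}^q\le\sum_nM_n^qP(\sigma_\infty\ge n)<\infty.$$
By (3), $\|X_{\perp,k}\|+d(x_k,J)\le C(1+M_{\sigma_\infty})$ for $k\ge1$. Dominated convergence yields (7). ∎

### D. Proof of Theorem 3.4 i)

Put $Y=\Lambda(M_{\sigma_\infty})$. By (5) and (8), $Y$ and $\sigma_\infty$ have moments of all orders. For $k\ge1$, (3) and A5 give
$$\|x_{i,k}\|\le Y,\qquad\|f_i(x_{i,k})\|\le Y,\qquad E\|\varepsilon_{i,k+1}\|^p\le EY.\tag{17}$$

Let $t_n=\sum_{k<n}\gamma_k$, and call $t_k-t_j$ the *duration* of $[j,k]$. Let $n^-$ be the largest index with $t_n-t_{n^-}\ge1$. For large $n$, we have $\gamma_k\le C\gamma_n$ on $[n^-,n]$, and $n-n^-\ge c/\gamma_n$.

Let $B_n(r)$ be the event that, for some $k\in[n^-,n]$, step $k$ is not ordinary or $\max_i\|x_{i,k}-x^0\|>r$.

**Lemma 4.7:** For each $r>0$ there is $\vartheta>0$ such that $P(B_n(r))=O(\gamma_n^{1+\vartheta})$.

*Proof:* See Appendix C.

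By Hölder's inequality,
$$E\big[Y^2(1+\sigma_\infty)I_{B_n(r)}\big]=o(\gamma_n).\tag{18}$$
Outside $B_n(1)$, apply (14) with $k_1=n^-$ and $k=n$. By (17), its right-hand side has $L^2$ norm $O(\gamma_n)$. On $B_n(1)$, use (17) and (18). This yields
$$E\|X_{\perp,n}\|^2=o(\gamma_n).\tag{19}$$

Write $\Delta_k=x_k-x^0$, $P_k=E\Delta_k\Delta_k^T$ and $\bar f_k=\frac1N\sum_if_i(x_{i,k})$. Given $\epsilon>0$, A6 provides $r\le1$ such that, outside $B_k(r)$,
$$\|\bar f_k-H\Delta_k\|\le\epsilon\|\Delta_k\|+C\|X_{\perp,k}\|.$$
Since $\epsilon$ is arbitrary, (17)–(19) imply
$$E\big[\|\bar f_k-H\Delta_k\|\,\|\Delta_k\|\big]=o(\|P_k\|+\gamma_k).\tag{20}$$
Almost sure convergence and (17) give $E\|\bar f_k\|^2\to0$. Since $p>2$, the variables $\|\bar\varepsilon_{k+1}\|^2$, $k\ge1$, are uniformly integrable. Hence $E\bar\varepsilon_{k+1}\bar\varepsilon_{k+1}^T\to S$.

At an ordinary step, $\Delta_{k+1}$ equals $\Delta'_{k+1}=\Delta_k+\gamma_k(\bar f_k+\bar\varepsilon_{k+1})$. At any step $k\ge1$,
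$$\|\Delta_{k+1}\|^2+\|\Delta'_{k+1}\|^2\le CY^2+2\gamma_k^2\|\bar\varepsilon_{k+1}\|^2.$$
Put $b_k=E[Y^2I_{[\text{step }k\text{ is not ordinary}]}]$. The probability of a nonordinary step tends to zero, so uniform integrability gives
$$\|P_{k+1}-E\Delta'_{k+1}\Delta'^{\,T}_{k+1}\|\le Cb_k+o(\gamma_k^2).$$
Expand the second moment of $\Delta'_{k+1}$. The terms linear in the noise have mean zero, and (20) gives
$$P_{k+1}=P_k+\gamma_k(HP_k+P_kH^T)+\gamma_k^2S+o\big(\gamma_k\|P_k\|+\gamma_k^2\big)+O(b_k).\tag{21}$$
By Lemma 4.1 iii) and (18), $\sum_{k=n^-}^nb_k=o(\gamma_n)$.

Let $Q_k=P_k/\gamma_k-\Sigma$ and $\mathcal LQ=H_\kappa Q+QH_\kappa^T$. Since $\gamma_k/\gamma_{k+1}=1+\kappa\gamma_k+o(\gamma_k)$, (21) becomes
$$Q_{k+1}=Q_k+\gamma_k\mathcal LQ_k+o(\gamma_k)(1+\|Q_k\|)+O(b_k/\gamma_k).$$
The operator $\mathcal L$ is Hurwitz. So there are a norm $|\cdot|$ on matrices and $\lambda_0>0$ with $|Q+\gamma\mathcal LQ|\le(1-2\lambda_0\gamma)|Q|$ for small $\gamma$. For large $k$, therefore,
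$$|Q_{k+1}|\le(1-\lambda_0\gamma_k)|Q_k|+o(\gamma_k)+Cb_k/\gamma_k.$$
Iterating over $[n^-,n)$ gives $|Q_n|\le e^{-\lambda_0}|Q_{n^-}|+o(1)$. Thus $\{Q_n\}$ is bounded, and since $n^-\to\infty$, it tends to zero. Together with (19) and the Cauchy–Schwarz inequality, this proves (9). ∎

## V. EXAMPLE

Consider the three costs used in [1]:
$$\begin{aligned}L_1&=x^2+y^2+10\sin x+12\cos y,\\ L_2&=(x-4)^2+(y-1)^2-10\sin x-12\cos y-0.1y^3,\\ L_3&=0.01(x-2)^4+(y-2)^2+0.1y^3.\end{aligned}$$
Take $f_i=-\nabla L_i$, $x^*=(-1,4)^T$, $\gamma_k=1/(k+1)$, $M_n=2^{n+3}$, and any network satisfying A4. Let the noise be i.i.d. over time and agents and independent of the initial values. Assume it has mean zero, covariance $I$, and a finite moment of some order $p>2$.

The total cost is strongly convex, so the problem is of polynomial type by Remark 3.6. We have $x^0=(2,1)^T$, $H=-\mathrm{diag}(4/3,2)$, $\kappa=1$ and $S=I/3$. Hence $\Sigma=\mathrm{diag}(1/5,1/9)$, and every agent satisfies
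$$\lim_{k\to\infty}k\,E\|x_{i,k}-x^0\|^2=\frac{14}{45}.$$
Moreover, (7) holds for every $q$, although $f_3$ is cubic and the noise need not have a third moment.

## VI. CONCLUDING REMARKS

The growth of the truncation bounds plays no role in pathwise convergence of DSAAWET, but it decides the behavior in the mean. Under A1–A5, the exact condition for convergence in $L^q$ on all problems is (6). With A6 added, the exact condition for the centralized mean-square rate on all problems of polynomial type is (10). The thresholds for Markovian noise, and mean-square rates in the presence of several roots, are not settled here.

## APPENDIX A
## PROOF OF LEMMA 4.2

We use the following consequence of Freedman's inequality [13, Theorem 1.6]. Suppose real martingale differences satisfy $|d_j|\le b$, and their conditional variances sum to at most $V$. Then
$$P\Big(\sum_jd_j\ge x\Big)\le\Big(\frac{eV}{bx}\Big)^{x/b}\qquad\forall x>0.\tag{A.1}$$

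Take $s_0$ so large that $\gamma_j\le1$ for $j\ge s_0$. Put $p'=\min\{p,2\}$ and $w_j=\prod_{m=j+1}^k(1-\gamma_m)$. Since $\gamma_jw_j=w_j-w_{j-1}$, we have $\sum_{j=s}^{j_1}\gamma_jw_j\le w_{j_1}\le1$ for $s\le j_1\le k$. Splitting the sum at $\sqrt k$ and using A1, we get
$$\sum_{j=s}^kw_j\gamma_j^{p'}\le\exp\Big(-\sum_{\sqrt k<m\le k}\gamma_m\Big)+\max_{j>\sqrt k}\gamma_j^{p'-1}\le k^{-2\chi}\tag{A.2}$$
for some $\chi>0$ and all $k\ge s\ge s_0$, after enlarging $s_0$.

Put $A_0=\mu(R)\delta^{-p}\in[1,k^\chi]$. The event $\max_i\|\xi_{i,k+1}\|>\delta$ has conditional probability at most $NA_0\gamma_k^p$. On the rest of $\{T(s,R,\delta)=k\}$,
$$u_{k+1}=\sum_{j=s}^kw_j\zeta_{j+1},\qquad\zeta_{j+1}=\frac1N\sum_i\xi_{i,j+1}I_{[\|\xi_{i,j+1}\|\le\delta]},$$
and this sum has norm greater than $K_0\delta$. By A5,
$$\|E[\zeta_{j+1}\mid\mathcal F_j]\|\le\delta\gamma_j+\delta A_0\gamma_j^p,\qquad E[\|\zeta_{j+1}\|^2\mid\mathcal F_j]\le\delta^2A_0\gamma_j^{p'}.$$

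By (A.2), the weighted conditional means sum to a vector of norm at most $2\delta$. Each coordinate of the centered sum has increments bounded by $2\delta$ and total conditional variance at most $\delta^2k^{-\chi}$.

Fix an integer $m>ap/\chi$ and put $K_0=2+2m\sqrt l$. Apply (A.1) conditionally on $\mathcal F_s$, with $x=2m\delta$, to each coordinate and sign. The norm of the sum exceeds $K_0\delta$ with probability at most $2lk^{-\chi m}$. This is at most $\gamma_k^p$ once $s_0$ is large. ∎

## APPENDIX B
## PROOF OF LEMMA 4.5

Choose $h\notin v(J)$ strictly between $v(x^*)$ and $\inf_{\|x\|=c_0}v$. The set $V=\{x:\|x\|\le c_0,\ v(x)\le h\}$ is a compact neighborhood of $x^*$, at positive distance from the sphere $\|x\|=c_0$.

Put $\epsilon_0=\delta_0+s_1^{-a}$, which we take sufficiently small, and $T=T(s,R,\delta)$. The constants below do not depend on $m,s,R,\delta$ or $\epsilon_0$.

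*Step 1: the first $L_0$ steps.* At time $\tau_m$, all $\tilde x_{i,\tau_m}$ equal $x^*$. As long as $k<T$ and $\max_i\|\tilde x_{i,k}\|\le c_0$, the leading agents satisfy $\gamma_k\|O_{i,k+1}\|\le C\epsilon_0$. By Lemma 4.1 and induction, their candidates stay within $CL_0\epsilon_0$ of $x^*$ for $\tau_m\le k<\min\{T,\tau_m+L_0\}$. They thus have norm less than $c_0\le M_m$, and $\sigma_k$ does not increase.

This proves the lemma if $T\le k_1:=\tau_m+L_0$. Otherwise all agents are leading at time $k_1$, with $\|X_{\perp,k_1}\|\le C\epsilon_0$ and $\|y_{k_1}-x^*\|\le C\epsilon_0$. In particular $y_{k_1}\in V$.

*Step 2: later steps.* Let $k_1\le k<T$. Suppose the steps in $[k_1,k)$ are ordinary, and that $y_j\in V$ and $\max_i\|x_{i,j}\|\le c_0$ for $j\in[k_1,k]$.

By (12), $\|x_{i,k}-y_k\|\le C\epsilon_0$. By uniform continuity, $e_k$ is then uniformly small when $\epsilon_0$ is small. Put $y'=y_k+\gamma_k(f(y_k)+e_k)$. Lemma 4.4, applied with $K=V$, gives $v(y')\le h$. Also $\|y'-y_k\|\le C\epsilon_0$, so $\|y'\|<c_0$ and $y'\in V$.

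By the last assertion of Lemma 4.3, all candidates at step $k$ lie within $C\epsilon_0$ of $y'$. Their norms are therefore less than $c_0$. So step $k$ is ordinary and $y_{k+1}=y'$, which completes the induction. ∎

## APPENDIX C
## PROOF OF LEMMA 4.7

We may assume that $r\le1$ and that $|M_m-\|x^0\||>2r$ for all $m$.

Since $H$ is Hurwitz, there is a positive definite $P$ with $H^TP+PH=-I$. For $w(x)=(x-x^0)^TP(x-x^0)$, we have $f^Tw_x=-(1+o(1))\|x-x^0\|^2$ near $x^0$. Choose $h>0$ so small that $U=\{w\le h\}$ lies within $r/2$ of $x^0$ and $f^Tw_x<0$ on its boundary. By Lemma 4.4, steps (13) with small $\gamma_j$ and $e_j$ cannot leave $U$. By compactness there is $b>0$, independent of $R$, such that
$$f^T(x)v_x(x)\le-2b\,\alpha(R)\qquad\text{for }\|x\|\le R+1,\ x\notin U.\tag{C.1}$$

*Step 1: a likely event.* Fix a small $\theta>0$ and let $n$ be large. Let $m$ be the largest integer with $\Lambda(M_m)\le n^\theta$. Put
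$$R=M_m,\qquad\delta=n^{-4\theta},\qquad D=2\Theta(R)/b+2.$$
Then $R\ge c_0$, $G(R)\le n^\theta$ and $\alpha(R)\ge n^{-\theta}$. Let $s$ be the largest index with
$$t_{n^-}-t_s\ge(m_0+1)(D+1).$$
Thus $t_{n+1}-t_s\le C\Theta(R)$. If $a<1$, this is $O(n^\theta)=o(n^{1-a})$, so $s\ge n/2$. If $a=1$, it is at most $C\theta\log n$. In both cases $s\ge n^{1-C\theta}$, with $C$ independent of $\theta$.

For small $\theta$, Lemma 4.2 therefore applies. The event $\Omega_n=\{\sigma_\infty\le m,\ T(s,R,\delta)>n\}$ satisfies
$$P(\Omega_n^c)\le P(Y>n^\theta)+Cn^{(1+4p)\theta}\gamma_s^{p-1}(t_{n+1}-t_s)=O\big(\gamma_n^{p-1}n^{C\theta}\big),$$
because $Y$ has all moments. Since $p>2$, the last bound is $O(\gamma_n^{1+\vartheta})$ for some $\vartheta>0$ when $\theta$ is small. It remains to show that $B_n(r)$ does not occur on $\Omega_n$.

*Step 2: a long ordinary run continues.* Work on $\Omega_n$, where $\|x_{i,j}\|\le R$ for all $j\ge1$. Let $s\le k_1<k\le n$. Suppose the steps in $[k_1,k)$ are ordinary and $t_k-t_{k_1}\ge D$. We claim that $\max_i\|x_{i,k}-x^0\|\le r$ and that step $k$ is ordinary.

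Put $k_2=k_1+\lceil\log^2n\rceil$, so that $t_{k_2}-t_{k_1}=o(1)$. For $j\in[k_2,k]$, (12) gives $\|x_{i,j}-y_j\|\le C\delta$. Hence $\|y_j\|\le R+1$ and $\|e_j\|\le CG(R)\delta=o(1)$. For $j\in[k_2,k)$ with $y_j\notin U$, (13) and (C.1) give
$$v(y_{j+1})-v(y_j)\le\gamma_j\big(-2b\alpha(R)+CG(R)^2\delta+C\gamma_sG(R)^3\big)\le-b\alpha(R)\gamma_j,$$
provided $\theta$ is small and $n$ is large.

On the ball of radius $R+1$ we have $|v|\le\alpha(R)\Theta(R)$. So this descent lasts a duration of at most $2\Theta(R)/b$. Thus $y_j$ enters $U$ by time $k$ and stays there, and $\|x_{i,k}-x^0\|\le r/2+C\delta\le r$.

By (3), $M_{\sigma_k}\ge\|x^0\|-r$. The choice of $r$ then forces $M_{\sigma_k}>\|x^0\|+2r$. The candidates at step $k$ lie within $r+\gamma_kG(R)+\delta\le2r$ of $x^0$, so step $k$ is ordinary. This proves the claim. By induction, it holds at every time from $k$ to $n$.

*Step 3: a long ordinary run exists.* By Lemma 4.5, if $j\ge m_0$ and $\tau_j\in[s,n]$, then $\tau_{j+1}>n$. So $(s,n]$ contains at most $m_0$ of the times $\tau_j$. They cut $[s,n^-]$ into at most $m_0+1$ intervals, one of which has duration at least $D+1$.

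Remove the first $L_0$ steps and the last step of that interval. By Lemma 4.1 iii), what remains is an ordinary run of duration at least $D$, ending no later than $n^-$. Step 2 now excludes $B_n(r)$. ∎

## APPENDIX D
## PROOFS OF THE CONVERSE STATEMENTS

Take $l=1$, $x^*=x_{i,0}=0$ and $f_i(x)=-\lambda x$ with $\lambda>0$. For Theorem 3.4, take $\lambda>\kappa/2$. Then A2 and A3 hold with $v=\log(1+x^2)$.

Give all agents the same noise. On any network, they then have the same estimate $x_k$ and the same counter $\sigma_k$. The noise value
$$d_k(x,z)=(z-x)/\gamma_k+\lambda x$$
turns the estimate $x$ into the candidate $z$. Below we specify the conditional law of the noise at step $k$. The noise is zero in all cases not mentioned.

*Proof of Theorems 3.2 ii) and 3.3 ii):* Given $\epsilon_n\to0$, put
$$h_j=\min\Big\{M_j,\ \inf_{n\ge\max(j,1)}\epsilon_n^{-1/(2p)}\Big\}.$$
This sequence is positive and nondecreasing, and it tends to infinity. Use two rules.

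1) If $k=2j$ and $x_k=0$, the noise takes each of the values $\pm d_k(0,h_j)$ with probability $\frac12\min\{1,(\gamma_k/h_j)^p\}$.
2) If $k=2j+1$ and $x_k=h_j$, it takes each of the values $\pm d_k(h_j,M_j)$ and $\pm d_k(h_j,M_j+1)$ with probability $1/4$.

The noise is conditionally centered. Under rule 1 its $p$th moment is at most one. Rule 2 applies with $|x_k|\le R$ for only finitely many $j$. Hence A5 holds.

Moving first to $h_j$ and then to the candidate $M_j+1$, for $j=0,\dots,n-1$, produces $n$ truncations. Moving next to $h_n$ and then to $M_n$ gives $x_{2n+2}=M_n$. For large $n$, therefore,
$$P(\sigma_\infty\ge n,\ x_{2n+2}=M_n)\ge(c\,n^{-ap}h_n^{-p})^{n+1}\ge(c\sqrt{\epsilon_n}\,n^{-ap})^{n+1}\ge(\epsilon_nn^{-ap})^n.$$
This proves Theorem 3.2 ii).

If (6) fails, then $r_n=M_n^{q/n}n^{-ap}$ is unbounded. Take $\epsilon_n=(\max_{1\le j\le n}r_j)^{-1/2}$. Then $E|x_{2n+2}|^q\ge(\epsilon_nr_n)^n$ for large $n$, and the right-hand side is unbounded. This proves Theorem 3.3 ii). ∎

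*Proof of Theorem 3.4 ii) and iii):* We use doubly exponential growth on a rare event. The same mechanism makes the moments of Euler's scheme diverge in [14].

Let $\nu$ be $\mathcal F_0$-measurable, with $P(\nu=n)=2^{-n}$ for $n\ge1$. Put $h_k=C_1(k+2)$, with $C_1\ge1$ so large that $h_k\ge1/\gamma_k$. Let $\varphi:[2,\infty)\to[2,\infty)$ be nondecreasing. Use three rules.

1) Let $x_k=0$. Put $z=h_{k+1}$ if $\sigma_k\ne\nu$, and $z=M_\nu$ otherwise. The noise takes each of the values $\pm d_k(0,z)$ with probability $\frac12\min\{1,(\gamma_k/z)^p\}$.
2) If $\sigma_k\ne\nu$ and $x_k\ge h_k$, it takes each of the values $\pm d_k(x_k,x_k^2)$ with probability $1/2$.
3) If $\sigma_k=\nu$ and $x_k\ge2$, it equals $-\lambda x_k(\varphi(x_k)-1)$ with probability $1/\varphi(x_k)$, and $\lambda x_k$ otherwise.

The noise is conditionally centered. Under rule 1 its $p$th moment is at most one. Under rules 2 and 3 it is bounded by $x_k^3+\lambda x_k$ and $\lambda x_k\varphi(x_k)$, respectively. So A5 holds, and $x_k\to0$ a.s. by Theorem 3.3.

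For $|x_k|<2$ the conditional variance is $O(\gamma_k^{p-2})$. Hence A6 holds with $S=0$. The problem is of polynomial type whenever $\varphi$ grows polynomially.

Let $M_n\ge4$, $\ell_n=\lceil\log_2\log_2M_n\rceil+1$ and $k_n=n(\ell_n+1)+1$. Note that $x\ge h_k$ implies $x^2\ge h_{k+1}$. On $\{\nu=n\}$, each of the first $n$ truncations can therefore be produced by one move under rule 1 and at most $\ell_n$ squarings under rule 2. One more move under rule 1 reaches $M_n$, at a time no later than $k_n$. This event has probability at least
$$\pi_n=2^{-n-n\ell_n}(c\,k_n^{-2p})^{n+1}M_n^{-p},$$
which does not depend on $\varphi$.

In each later step, rule 3 leaves the estimate at $M_n$ with probability $1-1/\varphi(M_n)$. Hence
$$P(|x_k|\ge1)\ge\pi_n/4\qquad\text{for }k_n\le k\le\varphi(M_n).\tag{D.1}$$

For iii), choose integers $j_n\ge k_n$ with $\epsilon_{j_n}\le\pi_n/n$. Since $M_n\to\infty$, we can choose $\varphi$ with $\varphi(M_n)\ge j_n$ whenever $M_n\ge4$. Then (D.1) at $k=j_n$ proves the assertion.

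For ii), the failure of (10) means that $\log M_n\ge c\,n\log n$ for infinitely many $n$. For large such $n$ we also have $n\log\log M_n\le C\log M_n$, because $t/\log t$ is eventually increasing. Therefore $k_n\le M_n$ and
$$\log(4/\pi_n)\le C(n\log n+n\log\log M_n+\log M_n)\le C_2\log M_n,$$
with $C_2$ independent of $\varphi$.

Take $\varphi(x)=x^K$ with $K>\max\{1,C_2/\epsilon\}$, and $k=\lfloor M_n^K\rfloor$. By (D.1), $k^\epsilon P(|x_k|\ge1)\ge k^\epsilon M_n^{-C_2}$, which tends to infinity along these $n$. ∎
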